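# The effect of stopping a treatment that is never stopped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural nested models in continuous time describe what would have happened had treatment been stopped at time $t$. In the recurring example of Lok (2008), however, no patient ever stops treatment. This article asks whether such data determine the effect of stopping without a parametric model. Suppose that the infinitesimal shift-function does not depend on when treatment began, while its dependence on outcome, time and covariate history is left unspecified. If the covariates change only at the events of a point process, we show that the estimating equations have at most one solution, and that this solution is stable. No smoothness in the starting time is needed. For bounded nonsurvival outcomes and smooth laws a solution always exists, so the model places no restriction on such data. For general covariate processes, such as diffusions, the solution is unique if the law of the data is Hölder continuous in the starting time with exponent greater than $1/2$. This exponent is sharp. At exponent $1/2$, one law of the data can arise both from a model with a treatment effect and from a model without one.

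*Key words:* causality in continuous time, counterfactuals, identification, positivity, structural nested models.

## 1. Introduction

Many treatments, once started, are continued indefinitely. Doctors and patients may still want to know what would happen if such a treatment were withdrawn. Observational data seem to have nothing to say about this, since they contain patients who started early and patients who started late, but no patients who stopped.

Most methods for time-varying treatments exclude the question by a positivity assumption. This holds for the continuous-time g-formula and weighting results of Rytgaard, Gerds and van der Laan (2022) and Ryalen, Stensrud and Røysland (2026). Structural nested models [Robins (1992, 1998)] are different, because they can borrow information across treatment histories; see Vansteelandt and Joffe (2014). Robins et al. (1992) used them to study prophylaxis for pneumocystis pneumonia (PCP), a treatment which was never discontinued. Lok (2008) developed the continuous-time theory with this study as the recurring example. The parameter in that theory, the infinitesimal shift-function $D$, is defined through the outcomes under stopping treatment.

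It is not clear what determines $D$ in this example. The consistency theorem of Lok (2008) takes a parametric model and assumes that the true parameter is the only zero of the expected estimating function. Yang, Pieper and Cools (2020) and Yang (2022) also model the effect parametrically. Sun and Crawford (2022) derive moment conditions for general processes, which may identify the effect only partially. Lok (2017) restates the PCP example in terms of starting treatment rather than stopping it.

This article studies the model in which $D$ may depend on everything in the patient's history except the time at which treatment began. In discrete time this model is easily seen to be identified, by a backward recursion of quantile–quantile transforms of the kind used in Lok et al. (2004). In continuous time the recursion becomes a nonlinear stochastic integral equation of the first kind, and the answer depends on how covariate information arrives.

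For covariates that change only at event times, the effect of stopping is identified (Theorem 5.2), also for survival outcomes. For bounded nonsurvival outcomes, every smooth law of such data comes from exactly one $D$ in the model (Theorem 6.2). As a consequence of the first result, the identification and rank conditions needed for estimation can be proved rather than assumed (Corollary 7.1). For general covariates, identification holds under Hölder dependence on the starting time with exponent above $1/2$ (Theorem 8.2). It can fail at exponent $1/2$, even for a Brownian covariate which treatment does not affect (Theorem 9.1). This failure has no counterpart in discrete time.

## 2. Setting and notation

Patients are followed on a finite interval $[0,\tau]$. A patient starts treatment at time $T$ and stays on it, with $T=\tau$ for a patient who is never treated. The covariate process $L$ is cadlag. It may influence $T$, and treatment may influence it. The outcome $Y$ takes values in a closed, possibly unbounded, interval $\mathcal Y$.

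We write $\overline Z_t$ for the treatment and covariate history until $t$, and $\overline L_t$ for the covariate history alone. The usual augmentation of $\sigma(\overline L_t)$ is $\mathcal F_t$. The letter $C$ denotes nonrandom constants which may change from line to line.

The law of the data has three ingredients:

- the hazard $\lambda_t$ of starting treatment, a left-continuous $\mathcal F_t$-adapted process, with $\Lambda_t=\int_0^t\lambda_u\,du$;
- the law $P^s$ of a covariate process which follows the dynamics of untreated patients until $s$, and afterwards those of patients who started at $s$, so that $P^s=P^\tau$ on $\mathcal F_s$;
- the distribution function $F^s(y)=F^s(y\mid L)$ of $Y$ given $T=s$ and the covariate path.

Thus
$$
P(T\in ds,\ L\in dl,\ Y\le y)=\pi(ds\mid l)\,P^s(dl)\,F^s(y\mid l),\tag{2.1}
$$
where $\pi(\cdot\mid l)$ has density $\lambda_se^{-\Lambda_s}$ on $[0,\tau)$ and mass $e^{-\Lambda_\tau}$ at $\tau$. This factorization involves no counterfactuals. We write $E^s_t$ for conditional expectation given $\mathcal F_t$ under $P^s$, and use jointly measurable versions throughout.

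**Assumption 2.1 (Overlap).** We have $0<\lambda_t\le C$. The laws $P^s$ are mutually equivalent, with densities that are jointly measurable in $s$ and the path.

In particular, the covariates do not reveal the starting time with certainty. Some such condition is needed, since otherwise $T$ could be included in $L$.

**Assumption 2.2 (Continuous outcome).** $F^s$ has a density $f^s$. On each compact subset of $\mathcal Y$, this density is bounded away from $0$ and $\infty$, uniformly in $s$ and the covariate path.

Put $N(t)=1\{T\le t,\,T<\tau\}$ and $M(t)=N(t)-\Lambda_{t\wedge T}$. Then $M$ is a martingale with respect to $\sigma(\overline Z_t)$.

**Example 2.3 (Survival of AIDS patients).** Let $L$ record baseline variables and episodes of PCP, and let $Y$ be the survival time. Let $\rho^s_u$ be the hazard of death at $u$ given the covariate history and starting time $s$, with $\rho^s_u=\rho^\tau_u$ for $u\le s$. Put
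$$
F^s(y)=1-\exp\Big(-\int_0^y\rho^s_u\,du\Big).
$$
Then (2.1) describes a patient whose covariates and treatment are artificially continued after death. Deleting the continuation gives the observed data. Assumption 2.2 holds if $\rho$ is bounded away from $0$ and $\infty$.

## 3. The model for treatment effect

Let $Y^{(t)}$ be the outcome had treatment been given as observed until $t$ and withheld afterwards. The infinitesimal shift-function is the right-hand derivative
$$
D(y,t;\overline Z_t)=\frac{\partial}{\partial\delta}\Big|_{\delta=0}\big(F^{-1}_{Y^{(t+\delta)}\mid\overline Z_t}\circ F_{Y^{(t)}\mid\overline Z_t}\big)(y).
$$
The process $X$ solves $X'(t)=D(X(t),t;\overline Z_t)$ with $X(\tau)=Y$. We work under the assumptions of Lok (2008).

**Assumption 3.1 (Counterfactual framework).**

(a) The process $Y^{(\cdot)}$ is cadlag and almost surely has no jump in common with $N$.

(b) There is no unmeasured confounding: $M$ is a martingale with respect to $\sigma(\overline Z_t,(Y^{(s)})_{s\le t})$.

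(c) For each $t$, $X(t)$ and $Y^{(t)}$ have the same law given $\overline Z_t$.

Lok (2017) derives (c) from regularity conditions. Theorem 8.5 of Lok (2008) states that, under Assumption 3.1 and for a bounded left-continuous intensity,
$$
E\int_0^\tau h_t\big(X(t),\overline Z_{t-}\big)\,dM(t)=0\tag{3.1}
$$
for all bounded measurable $h$ such that $h_t(y,\overline Z_{t-})\to h_{t_0}(y_0,\overline Z_{t_0-})$ whenever $y\to y_0$ and $t\uparrow t_0$. We call this whole family *the estimating equations*. Without a restriction on $D$, they do not even determine the sign of the effect.

**Example 3.2 (Unrestricted $D$).** Let $Y$ be standard normal and independent of $T$, with no covariates. For any real $c$, take $D=c\,(2t-T-\tau)1\{T\le t\}$. Then $X(t)=Y$ for $t\le T$, so (3.1) holds. For $t>T$, however, $X(t)=Y-c(t-T)(\tau-t)$.

We therefore consider the following model.

**Assumption 3.3 (No effect modification by the starting time).**
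$$
D(y,t;\overline Z_t)=1\{T\le t\}\,d(y,t;\overline L_t),
$$
where $d$ is *admissible*. This means that $d$ is bounded and measurable, and that for every covariate path the equation $x'(t)=d(x(t),t;\overline L_t)$ generates a flow $\Phi_t:x(0)\mapsto x(t)$ of increasing bijections of $\mathcal Y$, with $\Phi_t$ and $\Phi_t^{-1}$ Lipschitz uniformly in $t$ and the path.

A bounded measurable $d$ is admissible if it is uniformly Lipschitz in $y$ and vanishes at the endpoints of $\mathcal Y$. We usually suppress the argument $\overline L_t$, and we identify functions $d$ which agree $dy\,dt\,dP^\tau$-almost everywhere. With $\Phi_{s,t}=\Phi_t\circ\Phi_s^{-1}$,
$$
X(t)=\Phi_{t\vee T,\tau}^{-1}(Y).
$$
Assumption 3.3 restricts only the effect of current treatment. The covariate dynamics $P^s$ and the outcome law $F^s$ may both depend on the starting time.

**Example 3.4 (Survival of AIDS patients, continued).** Take $d=(1-e^{\psi(t,\overline L_t)})1\{y>t\}$ for a bounded function $\psi$. A constant $\psi$ gives Example 5.1 of Lok (2008). The solution started at $x$ reaches the line $y=t$ at the time $\zeta$ with $\int_0^\zeta e^{\psi}\,du=x$, and is constant afterwards. Hence $d$ is admissible.

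For any admissible $d$ which vanishes on $\{y\le t\}$, the process $X$ depends only on data observed before death. After death $X(t)=Y$ belongs to the past, so this period contributes zero to (3.1). The continuation in Example 2.3 therefore leaves the estimating equations unchanged.

## 4. A reformulation of the estimating equations

Put $G_t(y)=E^\tau_tF^\tau(y)$, and let $g_t$ be its density. This is the g-formula for never starting treatment, given the history of a patient still untreated at $t$. For an admissible $d$, define the residual
$$
U_t(y)=E^t_t\big[F^t(\Phi_{t,\tau}(y))\big]-G_t(y).\tag{4.1}
$$
The first term is the distribution function of $X(t)$ among patients with the same history who start at $t$. Assumptions 2.1 and 2.2 are in force from now on.

**Lemma 4.1.** *An admissible $d$ solves the estimating equations if and only if, for almost every $t$, almost surely $U_t(y)=0$ for all $y$.*

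*Proof.* The class of functions in (3.1) contains all products $1_{(t_1,t_2]}(t)1_A(\overline L_{t_1})\phi(y)$ with $\phi$ bounded and continuous. The martingale $M$ is constant after $T$, and $X(t)=X(0)$ for $t\le T$. By a monotone class argument, the estimating equations are equivalent to
$$
\mathcal E(a,y):=E\int_0^\tau a_t1\{X(0)\le y\}\,dM(t)=0
$$
for all $y$ and all bounded $\mathcal F_t$-predictable $a$.

Fix $y$ and write $\Psi_t=U_t+G_t$. By (2.1),
$$
\mathcal E(a,y)=E^\tau\int_0^\tau a_t\lambda_t\Big\{e^{-\Lambda_t}\Psi_t-\int_t^\tau\lambda_se^{-\Lambda_s}\Psi_s\,ds-e^{-\Lambda_\tau}G_\tau\Big\}dt.
$$
Since $G$ is a $P^\tau$-martingale, this expression vanishes when $\Psi$ is replaced by $G$. Hence
$$
\mathcal E(a,y)=E^\tau\int_0^\tau a_t\lambda_t\Big\{e^{-\Lambda_t}U_t-E^\tau_t\int_t^\tau\lambda_se^{-\Lambda_s}U_s\,ds\Big\}dt.\tag{4.2}
$$
This is zero if $U=0$. Conversely, if it is zero for all $a$, the term in braces vanishes almost everywhere. Then $E^\tau|U_t|\le C\int_t^\tau E^\tau|U_s|\,ds$ for almost every $t$, and Gronwall's lemma gives $U=0$. Continuity in $y$ allows one null set for all $y$. ∎

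The next lemma shows that each solution corresponds to a counterfactual model. We need it only for nonsurvival outcomes.

**Lemma 4.2.** *Let $d$ be admissible and uniformly Lipschitz in $y$, and let it solve the estimating equations. Then $Y^{(t)}:=X(t)$ satisfies Assumption 3.1. For almost every $t$, its infinitesimal shift-function on the interior of $\mathcal Y$ is $1\{T\le t\}d$.*

*Proof.* Parts (a) and (c) of Assumption 3.1 are immediate. Part (b) is the statement $\mathcal E(a,y)=0$, because $\sigma(\overline Z_t,(X(s))_{s\le t})=\sigma(\overline Z_t,X(0))$.

On $\{T\le t\}$, the distribution function of $X(t+\delta)$ given $\overline Z_t$ is $E^T_t[F^T\circ\Phi_{t+\delta,\tau}]$. For almost every $t$, Lebesgue's differentiation theorem gives
$$
\Phi_{t,t+\delta}(y)=y+\delta d(y,t)+o(\delta)
$$
almost surely. By bounded convergence, the value of this distribution function at $y+\delta d(y,t)$ is $P(X(t)\le y\mid\overline Z_t)+o(\delta)$. Its slope is locally bounded below, so the quantile–quantile transform is $y+\delta d(y,t)+o(\delta)$.

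On $\{T>t\}$, the process $X$ moves during $(t,t+\delta]$ with probability $O(\delta)$, and by at most $O(\delta)$. The distribution function then changes by $O(\delta^2)$, so the shift-function is zero. ∎

**Example 4.3 (No covariates).** In this case Lemma 4.1 gives $\Phi_{t,\tau}=(F^t)^{-1}\circ F^\tau$ for almost every $t$. The outcome of a patient who starts at $s$ and stops at $t$ has distribution function $F^s\circ(F^t)^{-1}\circ F^\tau$. This has the form of the changes-in-changes formula of Athey and Imbens (2006). With time-dependent covariates, $\Phi_{t,\tau}$ depends on the future covariate path and cannot be taken out of the expectation in (4.1).

To compare two admissible functions $d$ and $\tilde d$, fix $x\in\mathcal Y$ and put
$$
B_t=\Phi_t^{-1}\big(\tilde\Phi_t(x)\big).\tag{4.3}
$$
This process is adapted, starts at $x$, and satisfies $|B_t-B_s|\le C|t-s|$. Let $w^t$ be the difference quotient of $F^t\circ\Phi_\tau$ between $B_t$ and $B_\tau$. If these points coincide, take the derivative when it exists and $1$ otherwise. Then $1/C\le w^t\le C$.

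At the $\mathcal F_t$-measurable point $y=\tilde\Phi_t(x)$ we have $\Phi_{t,\tau}(y)=\Phi_\tau(B_t)$ and $\tilde\Phi_{t,\tau}(y)=\Phi_\tau(B_\tau)$. Therefore
$$
E^t_t\big[w^t(B_\tau-B_t)\big]=(\tilde U_t-U_t)\big(\tilde\Phi_t(x)\big).\tag{4.4}
$$
If both functions solve the estimating equations, $B_t$ is the conditional expectation of $B_\tau$ under the probability measure proportional to $w^tP^t$. If that measure did not depend on $t$, then $B$ would be a continuous martingale of finite variation, and hence constant. Identification thus comes down to whether this classical fact survives when the measure changes with $t$.

## 5. Identification of treatment effect

**Assumption 5.1 (Event covariates).** The process $L$ consists of baseline variables and a marked point process. Under $P^s$ the events have intensity $\mu^s_u(z)\,\nu(dz)$, where $\nu$ is a finite measure, $\mu^s_u(z)$ is a jointly measurable function of $s,u,z$ and the history before $u$, and $1/C\le\mu^s_u(z)\le C$.

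Let $n_t$ be the number of events in $(t,\tau]$. Under Assumption 5.1, $E^s_t$ is defined for every history by running the point process forward from $t$.

**Theorem 5.2 (Identification and stability).** *Under Assumptions 2.1, 2.2 and 5.1, at most one admissible $d$ solves the estimating equations. If $d$ solves them, and $\tilde d$ is admissible with $\sup_y|\tilde U_t(y)|\le\varepsilon$ almost surely for almost every $t$, then for every $x$,*
$$
\sup_t|\tilde\Phi_t(x)-\Phi_t(x)|\le C\varepsilon(1+n_0)\quad\text{almost surely.}
$$
*The constant depends only on $x$, $\tau$ and the bounds in the assumptions, including the admissibility bounds.*

Under Assumptions 3.1 and 3.3, the data therefore determine $D$ and the law of $Y^{(t)}$ given $\overline Z_t$, for every $t$. The dependence of $P^s$ and $F^s$ on $s$ need only be measurable. The proof rests on the following lemma.

**Lemma 5.3.** *Suppose Assumption 5.1 holds. Let $B_t$ be a bounded measurable function of $\overline L_t$ which is continuous in $t$ along every path. Let $w^t$ be jointly measurable with $1/C\le w^t\le C$. If $|E^t_t[w^t(B_\tau-B_t)]|\le\varepsilon$ almost surely for almost every $t$, then $\sup_t|B_t-B_0|\le C\varepsilon(1+n_0)$ almost surely.*

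*Proof.* Regard a history $l$ as a complete path without further events. Null sets of histories refer to $P^\tau$. Given the baseline variables, this law has a strictly positive density with respect to the law of a Poisson process. Consequently, the law of the history at time $t$ is equivalent to the restriction of $P^\tau$ to paths without events after $t$. Also, the histories just after the events of $L$ almost surely avoid any given null set.

For $t$ at or after the last event of $l$, put $\Delta_t(l)=B_\tau(l)-B_t(l)$. Define
$$
m(t)=\operatorname*{ess\,sup}_l\ \sup_{r\ge t}|\Delta_r(l)|,
$$
where $r$ runs over the times at which $\Delta_r(l)$ is defined. The function $m$ is bounded and nonincreasing.

Let $l_0$ be the history at $t$. Let $t_1<\dots<t_k$ be the later event times and $l_1,\dots,l_k$ the histories just after them. By continuity, $B_{t_i}(l_i)=B_{t_i}(l_{i-1})$. Hence
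$$
B_\tau-B_t=\Delta_t(l_0)+\sum_{i=1}^k\big\{\Delta_{t_i}(l_i)-\Delta_{t_i}(l_{i-1})\big\}.\tag{5.1}
$$
Multiply by $w^t$ and apply $E^t_t$. Since $\Delta_t(l_0)$ is known at time $t$ and the event intensity is bounded,
$$
|\Delta_t(l_0)|\le C\varepsilon+CE^t_t\sum_i m(t_i)\le C\varepsilon+C\int_t^\tau m(u)\,du
$$
for almost every pair $(t,l_0)$. By Fubini's theorem and continuity, for almost every $l_0$ this holds at all $t$ from its last event onwards. Thus $m(t)\le C\varepsilon+C\int_t^\tau m(u)\,du$, and Gronwall's lemma gives $m(0)\le C\varepsilon$. Now (5.1) yields $|B_\tau-B_t|\le(1+2n_0)m(0)$ for all $t$. ∎

*Proof of Theorem 5.2.* By Lemma 4.1, $U=0$. By (4.4), Lemma 5.3 applies to the process (4.3). The bound follows because $\tilde\Phi_t(x)-\Phi_t(x)=\Phi_t(B_t)-\Phi_t(B_0)$. If $\varepsilon=0$, the flows agree at all rational $x$, hence at all $x$. Differentiating in $t$ gives $\tilde d=d$ almost everywhere. ∎

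## 6. The model does not restrict the data

In this section $\mathcal Y=[0,1]$ and Assumption 5.1 holds. A dot denotes differentiation with respect to the starting time.

**Assumption 6.1 (Smoothness).**

(a) The map $s\mapsto\mu^s_u(z)$ is continuously differentiable on $[0,u)$, with uniformly bounded derivative.

(b) The map $s\mapsto f^s(y)$ is continuously differentiable on $[0,\tau]$, with uniformly bounded derivative.

(c) The density $f^\tau$ is uniformly Lipschitz in $y$.

Let $\mu^*_u=\lim_{s\uparrow u}\mu^s_u$ be the event intensity just after the start of treatment. It need not equal the untreated intensity $\mu^\tau_u$. Denote the events by $(t_i,z_i)$, and write $l+(t,z)$ for the history $l$ with one event added. Define
$$
S_t=\sum_{t_i>t}\frac{\dot\mu^t_{t_i}(z_i)}{\mu^t_{t_i}(z_i)}-\int_t^\tau\!\!\int\dot\mu^t_u(z)\,\nu(dz)\,du,
$$
$$
q_t(y)=\int(\mu^*_t-\mu^\tau_t)(z)\big\{G_t(y\mid l+(t,z))-G_t(y\mid l)\big\}\nu(dz).
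$$
Thus $S_t$ is the score of the future covariates with respect to the starting time. It satisfies $E^t_tS_t=0$ and $|S_t|\le C(1+n_t)$. Since $n_t$ is dominated by a Poisson variable, all conditional exponential moments of $S_t$ are uniformly bounded.

**Theorem 6.2 (Existence).** *Under Assumptions 2.1, 2.2, 5.1 and 6.1, exactly one admissible $d$ solves the estimating equations. It is uniformly Lipschitz in $y$ and satisfies*
$$
d(y,t)=\frac{E^t_t\big[(\dot F^t+S_tF^t)(\Phi_{t,\tau}(y))\big]-q_t(y)}{g_t(y)}.\tag{6.1}
$$

By Lemma 4.2, every such law of the data is generated by counterfactuals satisfying Assumptions 3.1 and 3.3. Gill and Robins (2001) showed in discrete time that counterfactuals can be postulated without restricting the data. Here this remains true after adding a restriction which identifies an effect outside the range of positivity.

Both terms in (6.1) have an interpretation. The first compares patients with the same covariate history and slightly different starting times. The second is the effect of current treatment through the rate of covariate events.

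The equation is nonlinear, since $\Phi$ is the flow of $d$. The main point of the proof is that the Lipschitz constant of $d$ cannot blow up.

*Proof of Theorem 6.2.* Uniqueness is Theorem 5.2. Below, all functions $d$ are measurable, uniformly Lipschitz in $y$, and zero at $y=0$ and $y=1$. Let $K(t)$ be the smallest Lipschitz constant valid for all histories and all times in $[t,\tau]$, and put $A(t)=\int_t^\tau K(u)\,du$.

*Step 1: if (6.1) holds on $[u,\tau]$ for all histories, then $U_t=0$ for $t\ge u$ and all histories.*

Fix $t$, the history at $t$, and $y$. Put $x_r=\Phi_{t,r}(y)$. For $r\in[t,\tau]$, consider the point process on $(t,\tau]$ with intensity $\mu^*_v$ for $v\le r$ and $\mu^r_v$ for $v>r$. Let $H_r$ be its likelihood relative to the Poisson process with intensity $\nu$.

For fixed $v$, this intensity is Lipschitz in $r$ with derivative $\dot\mu^r_v1\{r<v\}$. So along each path, $H_r$ is absolutely continuous with derivative $H_rS_r$, and
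$$
H_\tau F^\tau(x_\tau)-H_tF^t(x_\tau)=\int_t^\tau H_r\,(\dot F^r+S_rF^r)(x_\tau)\,dr.
$$
Write $E^*_t$ for expectation under the intensity $\mu^*$. Take Poisson expectations, condition on $\mathcal F_r$ inside the integral, and use (6.1). This gives
$$
E^*_tF^\tau(x_\tau)-E^t_tF^t(x_\tau)=E^*_t\int_t^\tau\big\{g_r(x_r)d(x_r,r)+q_r(x_r)\big\}dr.\tag{6.2}
$$

Between events, $G$ satisfies the backward equation
$$
\partial_rG_r(y\mid l)=-\int\mu^\tau_r(z)\big\{G_r(y\mid l+(r,z))-G_r(y\mid l)\big\}\nu(dz)
$$
in integrated form. Its right-hand side and $g_r$ are uniformly Lipschitz in $y$, so the chain rule applies to $G_r(x_r)$ between events. Compensating the jumps of this process with the intensity $\mu^*$ shows that $E^*_tG_\tau(x_\tau)-G_t(y)$ also equals the right-hand side of (6.2). Since $G_\tau=F^\tau$, we obtain $E^t_tF^t(x_\tau)=G_t(y)$.

*Step 2: local existence.*

Call the right-hand side of (6.1) $\mathcal Td$. Its value at time $t$ involves $d$ only on $[t,\tau]$. It vanishes at $y=0$ and, because $E^t_tS_t=0$, at $y=1$. For $y\ne y'$ put
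$$
V=\frac{\Phi_{t,\tau}(y)-\Phi_{t,\tau}(y')}{y-y'},\qquad 0<V\le e^{A(t)}.
$$
The functions $F^t,\dot F^t,q_t$ and $1/g_t$ are uniformly bounded and Lipschitz. Therefore
$$
\frac{|\mathcal Td(y,t)-\mathcal Td(y',t)|}{|y-y'|}\le C+CE^t_t\big[(1+|S_t|)V\big].\tag{6.3}
$$

Suppose (6.1) has been solved on $[u,\tau]$ with $A(u)\le a$, which is trivial for $u=\tau$. Consider all extensions to $[u-\eta,u)$ with Lipschitz constant at most $K_a=C'e^{a+1}$, where $\eta K_a\le1$. They form a complete metric space under the supremum norm. For each of them $V\le e^{a+1}$, so by (6.3), $\mathcal T$ maps this space into itself if $C'$ is large enough.

By Gronwall's lemma, the flows of two extensions differ by at most $\eta e^{a+1}\|d-\tilde d\|_\infty$. Hence $\mathcal T$ is a contraction for some $\eta>0$ which depends only on $a$, and the solution extends to $[u-\eta,\tau]$.

*Step 3: a global bound.*

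On any interval $[u,\tau]$ where (6.1) holds, Step 1 gives
$$
E^t_t\big[F^t(\Phi_{t,\tau}(y))-F^t(\Phi_{t,\tau}(y'))\big]=G_t(y)-G_t(y').
$$
The density bounds then imply $E^t_tV\le C$, with $C$ independent of $d$. Distinguishing the cases $|S_t|\le A(t)$ and $|S_t|>A(t)$ gives
$$
|S_t|V\le A(t)V+|S_t|e^{|S_t|}.
$$
Inserting both bounds in (6.3) yields $K(t)\le C(1+A(t))$. By Gronwall's lemma, $A(u)$ is bounded by a constant independent of $u$. Step 2 can therefore be repeated with a fixed $\eta$ until time $0$ is reached. Step 1 and Lemma 4.1 complete the proof. ∎

## 7. Estimation of treatment effect

Theorem 10.2 of Lok (2008) assumes that the expected estimating function has a unique zero and a nonsingular derivative. We now show that a suitable finite set of equations has a unique zero and a derivative of full rank. We take $\lambda$ as given.

Let $\psi$ range over a compact subset of $\mathbb R^p$, with the true value $\psi_0$ in its interior. Write $\mathcal E_h(\psi)$ for the left-hand side of (3.1) computed with $d_\psi$.

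**Corollary 7.1.** *Suppose Assumptions 2.1, 2.2 and 5.1 hold, $f^s$ is continuous in $y$, and $d_{\psi_0}$ solves the estimating equations. Let the functions $d_\psi$ be admissible and continuously differentiable in $(\psi,y)$, with uniformly bounded values and derivatives. Suppose that $\psi\mapsto d_\psi$ is one-to-one and that the components of $\partial_\psi d_{\psi_0}$ are linearly independent, in both cases up to null sets. Then there are $h_1,\dots,h_k$ such that $(\mathcal E_{h_1},\dots,\mathcal E_{h_k})$ vanishes only at $\psi_0$ and has a derivative of rank $p$ there.*

*Proof.* Use the functions $h=1_{(t_1,t_2]}(t)1_A(\overline L_{t_1})\phi(y)$ with $\phi'$ continuous and compactly supported. If $a$ denotes the first two factors, then $\mathcal E_h=-\int\phi'(y)\mathcal E(a,y)\,dy$. By (4.2), this is continuously differentiable in $\psi$.

Suppose all these functions have derivative zero at $\psi_0$ in a direction $v$. The argument following (4.2), applied to $\partial_vU$, gives $\partial_vU=0$. Let $\Phi$ be the flow of $d_{\psi_0}$, with primes denoting derivatives in $x$. The variational equation shows that at $y=\Phi_t(x)$,
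$$
\partial_v\Phi_{t,\tau}(y)=\Phi_\tau'(x)(B_\tau-B_t),\qquad B_t=\int_0^t\frac{\partial_vd_{\psi_0}(\Phi_r(x),r)}{\Phi_r'(x)}\,dr.
$$
Lemma 5.3, with $w^t=f^t(\Phi_\tau(x))\Phi'_\tau(x)$ and $\varepsilon=0$, gives $B=0$. Since $x$ is arbitrary, $\partial_vd_{\psi_0}=0$, and so $v=0$.

We can thus choose $p$ functions $\mathcal E_h$ with independent gradients at $\psi_0$. They have no other common zero in an open neighborhood of $\psi_0$. By Theorem 5.2, the open sets $\{\mathcal E_h\ne0\}$ cover the complement of this neighborhood. By compactness, finitely many of them suffice. ∎

The corresponding estimating functions are bounded and have bounded continuous derivatives in $\psi$. For independent patients, minimizing the norm of their sample mean therefore gives a consistent and asymptotically normal estimator, by the standard theory of the generalized method of moments [Newey and McFadden (1994)]. The number $k$ may exceed $p$.

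## 8. General covariates: a martingale result

The proof of Lemma 5.3 uses the fact that usually nothing happens in a short time interval. This is false for a continuously fluctuating covariate, such as blood pressure. We now drop Assumption 5.1.

**Assumption 8.1 (Hölder dependence with exponent $\alpha\in(0,1]$).**

(a) For $s\le t$ and all bounded $\mathcal F_\tau$-measurable $\zeta$,
$$
|E^s_t\zeta-E^t_t\zeta|\le C(t-s)^\alpha\,(E^t_t\zeta^2)^{1/2}.
$$

(b) The density $f^s(y)$ is $\alpha$-Hölder in $(s,y)$, uniformly over covariate paths and for $y$ in compact sets.

Part (a) compares the futures of two patients who are both treated from $t$ onwards. It holds trivially if the dynamics under treatment do not depend on when treatment began. It also holds if $L$ is a Brownian motion with a bounded predictable drift $b^s_u$ such that $|b^s_u-b^t_u|\le C|t-s|^\alpha$ for $s,t<u$. In that case, Girsanov's theorem bounds the conditional second moment of the likelihood ratio by $\exp(C|t-s|^{2\alpha})$, and (a) follows from the Cauchy–Schwarz inequality.

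**Theorem 8.2 (Identification for general covariates).** *Suppose Assumptions 2.1, 2.2 and 8.1 hold with $\alpha>1/2$. Let $d$ be an admissible solution of the estimating equations, with $\partial_yd$ bounded and uniformly $\alpha$-Hölder in $y$. Then $d$ is the only admissible solution.*

We first prove the martingale statement announced after (4.4). Equations of this type are related to backward stochastic Volterra equations [Yong (2006)]. The dyadic argument below is in the spirit of the stochastic sewing lemma of Lê (2020), with the difference that the probability measure changes with the interval.

**Lemma 8.3.** *Let $Q^s$, $s\in[0,\tau]$, be equivalent probability measures, and write $Q^s_t$ for conditional expectation given $\mathcal F_t$ under $Q^s$. Suppose that, for some $\alpha>1/2$, all $s\le t$ and all bounded $\zeta$,*
$$
|Q^s_t\zeta-Q^t_t\zeta|\le C(t-s)^\alpha(Q^t_t\zeta^2)^{1/2}.\tag{8.1}
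$$
*Let $B$ be adapted with $|B_t-B_s|\le C|t-s|$. If $Q^t_t[B_\tau-B_t]=0$ for almost every $t$, then $B$ is almost surely constant in time.*

*Proof.* If the equation holds at $t>s$, then (8.1) gives
$$
|Q^s_s[B_\tau-B_s]|\le C(t-s)+C(t-s)^\alpha.
$$
Letting $t\downarrow s$ shows that the equation holds at every $s$.

Suppose $B$ is constant on $[u,\tau]$. It suffices to show that it is constant on $[u-\eta,u]$ whenever $\eta\le u$ is below a threshold independent of $u$. All times below lie in this interval. Put
$$
\sigma(\delta)=\sup_{0\le t-s\le\delta}\big\|Q^s_s[(B_t-B_s)^2]\big\|_\infty^{1/2},\qquad m=\sigma(\eta).
$$

We need two estimates for $0\le t-s\le\delta$. First, the equations at $s$ and at $t$ give
$$
Q^s_s[B_t-B_s]=-Q^s_s\big[(Q^s_t-Q^t_t)(B_u-B_t)\big].
$$
Hence, by (8.1),
$$
|Q^s_s[B_t-B_s]|\le C\delta^\alpha m.\tag{8.2}
$$
Second, (8.1) gives $Q^s_r|B_t-B_r|\le C\sigma(\delta)$ for all $r\in[s,t]$. Lemma A.1, applied under $Q^s$, then gives
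$$
Q^s_s[(B_t-B_s)^4]\le C\sigma(\delta)^4.\tag{8.3}
$$

Now let $0\le t-s\le2\delta\le\eta$, and let $r$ be the midpoint of $[s,t]$. Apply (8.2) and (8.3) on $[r,t]$, and use (8.1) to pass from $Q^r_r$ to $Q^s_r$. Since $\sigma(\delta)\le m$,
$$
|Q^s_r[B_t-B_r]|\le C\delta^\alpha m,\qquad Q^s_r[(B_t-B_r)^2]\le\sigma(\delta)^2+C\delta^\alpha m\,\sigma(\delta).
$$
Expand the square of $(B_r-B_s)+(B_t-B_r)$ and condition on $\mathcal F_r$. We obtain
$$
\sigma(2\delta)^2\le2\sigma(\delta)^2+C\delta^\alpha m\,\sigma(\delta),
$$
and therefore
$$
\frac{\sigma(2\delta)}{\sqrt{2\delta}}\le\frac{\sigma(\delta)}{\sqrt\delta}+C\delta^{\alpha-1/2}m.
$$
Sum this inequality over $\delta=2^{-j}\eta$, $j\ge1$. The series converges because $\alpha>1/2$, and $\sigma(\delta)/\sqrt\delta\to0$ because $B$ is Lipschitz. The result is $m\le C\eta^\alpha m$, with $C$ independent of $u$ and $\eta$. So $m=0$ for small $\eta$. ∎

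*Proof of Theorem 8.2.* Let $\tilde d$ be another admissible solution, and define $B$ and $w^t$ as in Section 4. The derivative
$$
\Phi_\tau'(x)=\exp\int_0^\tau\partial_yd(\Phi_r(x),r)\,dr
$$
is uniformly $\alpha$-Hölder in $x$. Since
$$
w^t=\int_0^1\big((f^t\circ\Phi_\tau)\,\Phi_\tau'\big)\big(B_t+v(B_\tau-B_t)\big)\,dv,
$$
it follows that $|w^t-w^s|\le C|t-s|^\alpha$. Together with Assumption 8.1(a), this gives
$$
|E^s_t[w^s\zeta]-E^t_t[w^t\zeta]|\le C(t-s)^\alpha(E^t_t\zeta^2)^{1/2}.
$$

Let $Q^s$ be proportional to $w^sP^s$, so that $Q^s_t\zeta=E^s_t[w^s\zeta]/E^s_tw^s$. Apply the last inequality to $\zeta$ and to $1$. Since the weights are bounded above and below, (8.1) follows. By (4.4) and Lemma 8.3, $B_t=x$ for all $t$. As $x$ was arbitrary, $\tilde\Phi=\Phi$. ∎

## 9. Failure of identification at exponent 1/2

**Theorem 9.1.** *Let $L$ be a real Lévy process with a nonzero Gaussian component or an infinite Lévy measure, and let all $P^s$ equal its law. Take $\lambda\equiv1$ and $\mathcal Y=[0,1]$. There are outcome laws $F^s$ which satisfy Assumption 2.2, and Assumption 8.1 with $\alpha=1/2$, for which the estimating equations are solved both by $d=0$ and by a nonzero admissible $d$. The latter is uniformly Lipschitz in $(y,t)$ and has bounded derivatives of every order in $y$.*

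By Lemma 4.2, both solutions come from counterfactuals satisfying Assumptions 3.1 and 3.3. Treatment has an effect in one model and none in the other, and the data have the same law in both.

The remaining real Lévy processes are compound Poisson processes with drift, to which Theorem 5.2 applies. Among Lévy covariates unaffected by treatment, these are therefore exactly the ones for which identification needs no smoothness.

The construction sums bumps over many dyadic scales, as in the description of Hölder functions by Ciesielski (1960). The signs of the bumps are correlated across scales. As a result, $k$ scales produce an effect of order $k$, while the $1/2$-Hölder norm on a unit interval stays bounded.

*Proof of Theorem 9.1.* Write $E_t$ for conditional expectation given $\mathcal F_t$.

*Step 1: random signs.* Divide $[0,\tau)$ into consecutive blocks $I_k$, $k\ge k_0$, with lengths proportional to $k^{-2}$. The integer $k_0$ is chosen below. Divide $I_k$ into $3\cdot2^k$ equal cells.

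Under the stated condition on $L$, its increments have continuous distributions [Sato (1999), Theorem 27.4]. We can therefore transform the increments over the cells into independent standard normal variables.

Let $\mathcal D_k$ consist of the dyadic subintervals $J$ of $I_k$ of generations $j=j(J)=0,\dots,k-1$. Let $e_J$ be the sign of the sum of the normal variables in the middle third of $J$, and put
$$
\xi_k=\sum_{J\in\mathcal D_k}2^{-j/2}e_J.
$$
The variables $\xi_k$ are independent and symmetric. Each generation contributes a sum of $L^2$ norm one, so $\|\xi_k\|_2\le k$.

Let $\gamma$ be the standardized sum of all normal variables in $I_k$. Then $E[e_J\gamma]=2^{-j/2}\sqrt{2/(3\pi)}$. For every $R>0$,
$$
k\sqrt{2/(3\pi)}=E[\xi_k\gamma]\le R\,E|\xi_k|+k\,\|\gamma1\{|\gamma|>R\}\|_2.
$$
Choosing $R$ large gives
$$
E|\xi_k|\ge c_0k\tag{9.1}
$$
with an absolute constant $c_0>0$.

*Step 2: an adapted process.* Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $J=[a,a+3b)$, put
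$$
\Gamma_J(t)=\theta\Big(\frac{t-a-2b}{b}\Big),\qquad\Theta_J(t)=\theta\Big(\frac{t-a}{b}\Big)-\Gamma_J(t).
$$
Define
$$
B_t=\sum_{k\ge k_0}4^{-k}\sum_{J\in\mathcal D_k}2^{-j/2}e_J\Gamma_J(t),\qquad
\beta_t=\sum_{J\in\mathcal D_k}2^{-j/2}e_J\Theta_J(t)\quad(t\in I_k).
$$
The process $B$ is adapted, since $\Gamma_J$ vanishes until $e_J$ is known. By (9.1), it is not constant. On $I_k$, its first two derivatives are bounded by $C4^{-k}2^{3k/2}k^4$, which tends to zero. Hence $B$ is twice continuously differentiable on $[0,\tau]$, with nonrandom bounds.

For $t\le a+b$ we have $E_te_J=0$, and for $t\ge a+b$ we have $1-\Gamma_J(t)=\Theta_J(t)$. Therefore
$$
E_t[B_\tau-B_t]=4^{-k}E_t\beta_t,\qquad t\in I_k.\tag{9.2}
$$

*Step 3: weights.* Put $w^\tau=1$ and
$$
w^t=1-\frac{4\beta_t\operatorname{sgn}\xi_{k+1}}{E|\xi_{k+1}|},\qquad t\in I_k.
$$
The variable $\operatorname{sgn}\xi_{k+1}$ has mean zero and is independent of all other blocks. The increment of $B$ over $I_{k+1}$ is $4^{-k-1}\xi_{k+1}$. Hence
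$$
E_t[(w^t-1)(B_\tau-B_t)]=-4^{-k}E_t\beta_t.
$$
Combining this with (9.2), we have
$$
E_tw^t=1,\qquad E_t[w^tB_\tau]=B_t.\tag{9.3}
$$

Since $|\beta_t|\le\sum_j2^{-j/2}<4$, (9.1) allows us to choose $k_0$ so that $|w^t-1|\le1/2$. For $s,t\in I_k$,
$$
|\beta_t-\beta_s|\le C\sum_{j\ge0}2^{-j/2}\min\Big(1,\frac{2^j|t-s|}{|I_k|}\Big)\le C\Big(\frac{|t-s|}{|I_k|}\Big)^{1/2}\le Ck|t-s|^{1/2}.
$$
By (9.1), $|w^t-w^s|\le C|t-s|^{1/2}$ within each block, with $C$ independent of $k$. As $w=1$ at the endpoints of the blocks, such a bound holds on all of $[0,\tau]$.

*Step 4: the two solutions.* Choose a smooth $\kappa$ on $[0,1]$ with $\kappa(y)=y$ on $[0,1/4]$, $\kappa(1)=0$ and $|\kappa'|\le1$. Put
$$
F^s(y)=y+(w^s-1)\kappa(y).
$$
The densities lie in $[1/2,3/2]$, and Assumption 8.1 holds with $\alpha=1/2$. By (9.3), $E_tF^t(y)=y=G_t(y)$. So $d=0$ is a solution, by Lemma 4.1.

Next choose a smooth nonzero $\chi$ supported in $(0,1/4)$, small enough that $|\chi'B_t|\le1/2$. The maps
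$$
\Phi_t(x)=x+\chi(x)B_t
$$
form the flow of $d(y,t)=\chi(\Phi_t^{-1}(y))\,dB_t/dt$. This function is nonzero and admissible, and has the stated regularity. The flow maps $[0,1/4]$ onto itself. For $x$ in this interval, (9.3) gives
$$
E_tF^t(\Phi_\tau(x))=E_t\big[w^t(x+\chi(x)B_\tau)\big]=\Phi_t(x)=G_t(\Phi_t(x)).
$$
For $x>1/4$ the flow is the identity, and the first and last expressions both equal $x$. Thus $U=0$, and Lemma 4.1 shows that $d$ is a solution too. ∎

## 10. Discussion and extensions

Variation in the starting time of a treatment can determine the effect of stopping it, also under time-dependent confounding. In Example 5.1 of Lok (2008), with covariates of event type, the accelerated failure time form of $D$ is not needed for identification. It is enough that $D$ does not involve the starting time.

Theorem 6.2 shows that this restriction cannot be checked on smooth data of the kind considered there. Theorem 5.2 bounds the cost of a small violation. In the setting of Section 6, suppose the true shift-function is $1\{T\le t\}d^T$, where the functions $d^s$ are admissible, uniformly Lipschitz in $y$, and satisfy $|d^s-d^0|\le\varepsilon$. The proof of Lemma 4.1 applies with the flow of $d^t$ in (4.1), so $d^0$ has residual at most $C\varepsilon$. The solution of Theorem 6.2 then produces a process $X(t)$ which differs from the true one by at most $C\varepsilon$ in mean.

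Several questions remain. Existence has been proved only for event covariates and bounded nonsurvival outcomes. We have not studied rates for nonparametric estimation of $d$, or censoring. Assumption 8.1 with $\alpha>1/2$ typically fails if the outcome depends on the value of a Brownian covariate at the starting time. Theorem 9.1 shows that a result covering that case must use more than a Hölder bound.

Among the assumptions, no unmeasured confounding and Assumption 3.3 are the ones that need subject matter knowledge. Assumption 3.3 excludes tolerance or waning which is not reflected in the covariates. It also excludes effect modification by the state at the start of treatment, as in Example 5.2 of Lok (2008). Overlap requires that covariate histories seen under treatment are also possible without it. The remaining conditions concern regularity, and unlike those on $D$ in Lok (2008), their constants are taken to be uniform over patients.

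## Appendix: A moment inequality

The following is the classical inequality of John and Nirenberg (1961), in its form for continuous processes. We include the standard proof.

**Lemma A.1.** *Let $B$ be continuous and adapted on $[s,t]$, with bounded increments. Suppose $E[\,|B_t-B_r|\mid\mathcal F_r]\le c$ for all $r\in[s,t]$. Then $E[(B_t-B_s)^4\mid\mathcal F_s]\le Cc^4$, where $C$ is an absolute constant.*

*Proof.* We may assume $c>0$. Approximation from the right extends the hypothesis to stopping times. Hence $E[\,|B_{r'}-B_r|\mid\mathcal F_r]\le2c$ for stopping times $s\le r\le r'\le t$.

Put $r_0=s$, and let $r_{k+1}$ be the first time after $r_k$ at which $|B-B_{r_k}|=4c$, or $\infty$ if there is none. On $\{r_k\le t\}$, Markov's inequality gives $P(r_{k+1}\le t\mid\mathcal F_{r_k})\le1/2$. Therefore
$$
P(|B_t-B_s|\ge4ck\mid\mathcal F_s)\le2^{-k},
$$
which implies the claim. ∎
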